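# GENERAL ITERATIVE ALGORITHMS FOR NONEXPANSIVE MAPPINGS WITH NON-ACCRETIVE OPERATORS OF TYPE (S)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Jung's implicit and explicit algorithms for a nonexpansive mapping $T$ with a fixed point. The space is reflexive, has a uniformly Gâteaux differentiable norm, and is strictly convex or has the fixed point property. The operator that selects the limit is continuous and bounded on bounded sets, but need not be accretive. We assume instead coercivity and a compactness condition of type (S). The implicit equation is then solvable, and bounded sequences generated by the averaged explicit algorithm are relatively compact. The implicit solutions and these sequences converge strongly if the operator is strictly pseudo-accretive on $Fix(T)$ alone. For separable spaces and locally finite-dimensional Lipschitz perturbations of strongly accretive operators, we obtain convergence without this last hypothesis after almost every constant shift: some choice of implicit solutions converges, and so do the bounded explicit sequences in the case of gradients in Hilbert space. In Hilbert space, for operators that are Lipschitz on bounded sets, type (S) is also necessary for the implicit convergence result to hold for all $T$ and all shifts.

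*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Nonexpansive mapping, general iterative algorithm, operator of type (S), variational inequality, uniformly Gâteaux differentiable norm.

## 1. Introduction

Let $E$ be a real smooth Banach space, and let $J:E\to E^*$ be its normalized duality mapping, so that $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. A mapping $T:E\to E$ is *nonexpansive* if it is $1$-Lipschitz, and $Fix(T)$ denotes its set of fixed points. An operator $F$ is *strongly accretive* with constant $c>0$ if
$$\langle Fx-Fy,J(x-y)\rangle\ge c\|x-y\|^2$$
for all $x,y$ in its domain, and *accretive* if this holds with $c=0$. A mapping $h$ is *strongly pseudocontractive* with constant $k<1$ if $kI-h$ is accretive. We call a bounded linear operator $A$ *strongly positive* with constant $\bar\gamma>0$ if $\|I-tA\|\le1-t\bar\gamma$ for all small $t>0$. This follows from the definition used in [10] (see [10, Lemma 2.2]), and it makes $A$ strongly accretive with constant $\bar\gamma$.

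When $Fix(T)\neq\emptyset$, the solutions of $x_t=tu+(1-t)Tx_t$ converge strongly as $t\to0$. This is due to Browder [2] in Hilbert spaces and to Reich [19] in uniformly smooth spaces. Halpern [8] introduced the explicit counterpart. Moudafi [16] replaced $u$ by a contraction, Yamada [23] used a strongly monotone Lipschitz operator, and Marino and Xu [14] combined a contraction with a strongly positive operator.

In 2017, Jung [10] studied the algorithms
$$x_t=t\gamma h(x_t)+(I-tA)Tx_t,\tag{1.1}$$
$$x_{n+1}=\alpha_n\gamma h(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)Tx_n\tag{1.2}$$
in reflexive spaces with a uniformly Gâteaux differentiable norm that are strictly convex or have the fixed point property. There $A$ is strongly positive, $h$ is a continuous bounded strong pseudocontraction, and $0<\gamma<\bar\gamma/k$. The limit is the solution $p\in Fix(T)$ of
$$\langle (A-\gamma h)p,J(p-z)\rangle\le0,\qquad\forall z\in Fix(T).\tag{1.3}$$

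The bound on $\gamma$ makes $A-\gamma h$ strongly accretive on the whole space. Accretivity is also present in the results for Meir–Keeler contractions [21], for steepest descent in Banach spaces [4], and for nonexpansive $h$ [17]. Iiduka [9] treated non-monotone operators in Euclidean space, under an additional asymptotic hypothesis on the iterates. As for the space, a recent preprint of OpenAI [18] proves that every reflexive space has the fixed point property. This removes one hypothesis of [10], but does not affect the bound on $\gamma$.

In this paper we dispense with accretivity. Both algorithms can be written in terms of $F=AT-\gamma h$. Working in the spaces of [10], with $Fix(T)\ne\emptyset$, we allow any continuous $F$ that is bounded on bounded sets and for which some $F+\lambda(I-T)$, $\lambda\ge 0$, is coercive and of type (S). This includes the setting of [10] with an arbitrary compact mapping of sublinear growth added to $h$. We prove the following.

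1. The implicit equation, for small $t$, and the variational inequality are solvable. Bounded explicit sequences are relatively compact if $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n$ stays away from $0$ and $1$.
2. The implicit solutions and these explicit sequences converge strongly if $F$ is strictly pseudo-accretive on $Fix(T)$.
3. Suppose instead that $E$ is separable and that, locally on $Fix(T)$, $F$ is a finite-dimensional Lipschitz perturbation of a strongly accretive operator. After almost every constant shift of $F$, some choice of implicit solutions converges strongly. If moreover $E$ is a Hilbert space and $F$ is a gradient on $Fix(T)$, the explicit sequences in item 1 converge strongly too.
4. In Hilbert space, an operator that is Lipschitz on bounded sets is of type (S) if and only if bounded implicit solutions converge for all constant shifts and all $T$ with exactly one fixed point.

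Condition (S) is modelled on Browder's class $(S)_+$ [3]. In Hilbert space, Proposition 3.1 below is in substance the classical penalty method [3, 13]. We use asymptotic centres in the manner of Reich [19] and Webb [22]. We also adapt Kinoshita's argument for essential components [12], the limiting differential equation of stochastic approximation [1], and the generic shifts of probability-one homotopy methods [5]. The two main new steps are Lemma 2.4, an existence result that needs no Galerkin projections, and the compactness argument in Theorem 3.5.

## 2. Preliminaries and lemmas

From now on $E$ is a real reflexive Banach space with a uniformly Gâteaux differentiable norm, and one of the following holds:

- **(H1)** every nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point;
- **(H2)** $E$ is strictly convex.

By [18], (H1) is automatic, but our proofs do not use that result. A closed subspace of $E$, which is the domain considered in [10], inherits these properties. We therefore work on $E$ itself.

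The mapping $J$ is norm-to-weak uniformly continuous on bounded sets. In particular, $(x,y)\mapsto\langle x,Jy\rangle$ is continuous. We also have
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\qquad x,y\in E.\tag{2.1}$$

A mapping is *bounded* if it takes bounded sets to bounded sets. It is *compact* if it is continuous and takes bounded sets to relatively compact sets. For a bounded set $D$, let $\chi(D)$ be the infimum of those $r$ for which finitely many balls of radius $r$ cover $D$.

An operator $G:E\to E$ is *of type (S)* if the conditions
$$x_n-y_n\to0,\qquad J(y_n-p)\rightharpoonup0,\qquad\limsup_n\langle Gx_n,J(y_n-p)\rangle\le0$$
imply $y_n\to p$. For bounded operators on a Hilbert space this is the class $(S)_+$. In finite dimension every operator is of type (S).

We call $G$ *coercive at $q$* if $\langle Gx,J(y-q)\rangle/\|y-q\|\to\infty$ as $\|y\|\to\infty$, uniformly for $\|x-y\|\le1$. Adding a constant vector to $G$ affects neither property.

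An operator $F$ is *strictly pseudo-accretive on $D$* if, for distinct $x,y\in D$,
$$\langle Fx,J(y-x)\rangle\ge0\quad\Longrightarrow\quad\langle Fy,J(y-x)\rangle>0.$$
This holds if $F$ is strongly accretive on $D$.

A universally measurable subset of a separable Banach space is *Haar null* if some Borel probability measure vanishes on all its translates. Such sets are closed under countable unions and have empty interior. In finite dimension they are Lebesgue null [6].

Let $\{y_i\}$ be a bounded family in $E$ and $\mathcal U$ an ultrafilter on its index set. The function $\phi(z)=\lim_{\mathcal U}\|y_i-z\|$ is convex and continuous, and tends to infinity with $\|z\|$. By reflexivity its minimizers form a nonempty bounded closed convex set. We call them the *centres* of the family, and we call $\min\phi$ its *radius*.

**Lemma 2.1** ([20]). *Let $\{x_n\}$ and $\{w_n\}$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$, where $\beta_n\in[0,1]$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup_n(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$, then $w_n-x_n\to0$.*

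**Lemma 2.2.** *Let $\{x_i\}$ and $\{y_i\}$ be bounded families with $\lim_{\mathcal U}\|x_i-y_i\|=0$.*

*(a) If $T$ is nonexpansive, $Fix(T)\ne\emptyset$ and $\lim_{\mathcal U}\|y_i-Ty_i\|=0$, then $\{y_i\}$ has a centre in $Fix(T)$.*

*(b) If $G$ is bounded and of type (S), $p$ is a centre of $\{y_i\}$, and $\lim_{\mathcal U}\langle Gx_i,J(y_i-p)\rangle\le0$, then $\lim_{\mathcal U}\|y_i-p\|=0$.*

*Proof.* (a) Since $\phi(Tz)\le\phi(z)$, the set of centres is $T$-invariant. Under (H1) it contains a fixed point. Under (H2) it has a unique point nearest to a given element of $Fix(T)$, and $T$ must fix that point.

(b) Let $z\in E$ and $s>0$. By (2.1),
$$\|y_i-p-sz\|^2\le\|y_i-p\|^2-2s\langle z,J(y_i-p-sz)\rangle .$$
As $p$ is a centre, $\lim_{\mathcal U}\langle z,J(y_i-p-sz)\rangle\le0$. Let $s\to0$, using the uniform continuity of $J$, and then replace $z$ by $-z$. We find that $J(y_i-p)\to0$ weakly along $\mathcal U$.

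Let $r$ be the radius, and put
$$a_i=\|x_i-y_i\|+\big|\|y_i-p\|-r\big|+\max\{0,\langle Gx_i,J(y_i-p)\rangle\}.$$
The origin lies in the weak closure of the bounded set $\{(J(y_i-p),a_i)\}$ in the reflexive space $E^*\times\mathbb R$. It is therefore the weak limit of a sequence from this set [15, Section 2.8]. Condition (S), applied to that sequence, gives $r=0$. ∎

**Lemma 2.3.** *(a) Let $G_0:E\to E$ be continuous, bounded and strongly accretive with constant $c$. Let $H:E\to E$ be continuous and bounded, with $\chi(H(D))\le\kappa\chi(D)$ for all bounded $D$, where $0\le\kappa<c$. Then $G_0+H$ is of type (S). It is coercive at every point if $\limsup_{\|x\|\to\infty}\|Hx\|/\|x\|<c$.*

*(b) Let $T$ be nonexpansive, and let $G$ be of type (S) and coercive at $q\in Fix(T)$. If $w:E\to[0,\infty)$ has bounded range, then $x\mapsto Gx+w(x)(x-Tx)$ has the same two properties.*

*Proof.* (a) Strong accretivity, applied to the points $x$ and $p+x-y$, gives
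$$\langle G_0x,J(y-p)\rangle\ge c\|y-p\|^2+\langle G_0(p+x-y),J(y-p)\rangle.\tag{2.2}$$
The assertion on coercivity follows at once.

Now take sequences as in the definition of type (S), and pass to any subsequence along which $\|y_n-p\|$ has a limit $r$. For $x=x_n$ and $y=y_n$, the last term of (2.2) tends to $0$, since $G_0(p+x_n-y_n)\to G_0p$. Moreover $\chi(\{x_n\})\le r$, so for each $\varepsilon>0$ the points $Hx_n$ lie within $\kappa r+\varepsilon$ of a finite set. As $J(y_n-p)\rightharpoonup0$, this gives $\liminf\langle Hx_n,J(y_n-p)\rangle\ge-\kappa r^2$. Hence $(c-\kappa)r^2\le0$, and $r=0$.

(b) The operator $I-T$ is accretive and $2$-Lipschitz, so
$$\langle x-Tx,J(y-p)\rangle\ge\langle p-Tp,J(y-p)\rangle-2\|x-y\|\|y-p\|.$$
The right side tends to $0$ along sequences as in the definition of type (S). For $p=q$ and $\|x-y\|\le1$, it is at least $-2\|y-q\|$. Both assertions follow. ∎

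**Lemma 2.4.** *If $G:E\to E$ is continuous, bounded, of type (S) and coercive at some point $q$, then $G$ has a zero.*

*Proof.* Let $P=\{p_1,\dots,p_m\}\subset E$ contain $q$, and let $0<\varepsilon<1$. We first find $x,y\in E$ with
$$\|x-y\|\le\varepsilon,\qquad\langle Gx,J(y-z)\rangle\le\varepsilon\quad\forall z\in P.\tag{2.3}$$

For $\mu$ in the standard simplex $\Delta\subset\mathbb R^m$, put
$$\psi_\mu(x)=\sum_j\mu_j\|x-p_j\|^2,\qquad \theta(\mu)=\inf_E\psi_\mu .$$
The set $D=\bigcup_\mu\{x:\psi_\mu(x)<\theta(\mu)+1\}$ is bounded. The infimum defining $\theta$ may be taken over $D$, so $\theta$ is Lipschitz. Choose $s\in(0,1)$ with $s\|Gx\|\le\varepsilon$ on $D$.

The open sets $\{\mu:\psi_\mu(x)<\theta(\mu)+s\varepsilon\}$, $x\in D$, cover $\Delta$. A finite partition of unity and the convexity of $\psi_\mu$ give a continuous $b:\Delta\to E$ with $\psi_\mu(b(\mu))<\theta(\mu)+s\varepsilon$. In particular $b(\mu)\in D$. Put $\tilde b(\mu)=b(\mu)-sGb(\mu)$, and consider the closed sets
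$$\Delta_j=\{\mu\in\Delta:\|b(\mu)-p_j\|^2\le\|\tilde b(\mu)-p_j\|^2+s\varepsilon\}.$$
Since $\psi_\mu(b(\mu))<\psi_\mu(\tilde b(\mu))+s\varepsilon$, each $\mu$ belongs to some $\Delta_j$ with $\mu_j>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma there is $\mu\in\bigcap_j\Delta_j$. For $x=b(\mu)$ and $y=\tilde b(\mu)$, inequality (2.1) yields
$$2s\langle Gx,J(y-p_j)\rangle\le\|x-p_j\|^2-\|y-p_j\|^2\le s\varepsilon .$$
This proves (2.3).

For each $i=(P,\varepsilon)$ choose such points $x_i,y_i$. By (2.3) with $z=q$ and coercivity, both families are bounded. Direct the indices by increasing $P$ and decreasing $\varepsilon$, and let $\mathcal U$ be an ultrafilter containing all tails. Then
$$\lim_{\mathcal U}\langle Gx_i,J(y_i-z)\rangle\le0,\qquad\forall z\in E.$$
Take for $z$ a centre $p$ of $\{y_i\}$. Lemma 2.2(b) shows that $x_i$ and $y_i$ tend to $p$ along $\mathcal U$. Hence $\langle Gp,J(p-z)\rangle\le0$ for all $z$, and the choice $z=p-Gp$ gives $Gp=0$. ∎

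## 3. Main results

Except in Theorem 3.4, the following assumptions are in force:

- $E$ is as in Section 2;
- $T:E\to E$ is nonexpansive and $Fix(T)\ne\emptyset$;
- $F:E\to E$ is continuous and bounded;
- for some $\lambda\ge0$, the operator $G=F+\lambda(I-T)$ is of type (S) and coercive at some $q\in Fix(T)$.

Note that $G=F$ on $Fix(T)$. Let $\Gamma$ be the set of $p\in Fix(T)$ such that
$$\langle Fp,J(p-z)\rangle\le0,\qquad\forall z\in Fix(T).\tag{3.1}$$
For $0<t\le t_0:=1/(1+\lambda)$, let $Z_t$ be the set of solutions of the implicit equation
$$x=Tx-tFx.\tag{3.2}$$
When $F=AT-\gamma h$, these are (1.3) and (1.1). We begin with the basic properties of these sets.

**Proposition 3.1.** *(a) Each $Z_t$ is nonempty, and $\bigcup_{t\le t_0}Z_t$ is bounded.*

*(b) If $t_n\to0$ and $x_n\in Z_{t_n}$, then a subsequence of $\{x_n\}$ converges strongly to a point of $\Gamma$.*

*(c) The set $\Gamma$ is nonempty and compact.*

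*Proof.* (a) Equation (3.2) is equivalent to
$$Gx+(t^{-1}-\lambda)(x-Tx)=0,$$
which is solvable by Lemmas 2.3(b) and 2.4. Since $I-T$ is accretive, every solution satisfies
$$\langle Gx,J(x-z)\rangle\le0,\qquad\forall z\in Fix(T).\tag{3.3}$$
With $z=q$, coercivity gives a bound independent of $t$.

(b) We have $x_n-Tx_n=-t_nFx_n\to0$. Along a free ultrafilter, $\{x_n\}$ has a centre $p\in Fix(T)$ by Lemma 2.2(a). By (3.3) and Lemma 2.2(b), a subsequence converges to $p$. Passing to the limit in (3.3) gives $p\in\Gamma$.

(c) By (a) and (b), $\Gamma\neq\emptyset$. Its points satisfy (3.3) and $x=Tx$, so the preceding arguments apply to any sequence in $\Gamma$. ∎

We now turn to the convergence of the implicit algorithm.

**Theorem 3.2.** *(a) If $F$ is strictly pseudo-accretive on $Fix(T)$, then $\Gamma$ is a singleton. Whenever $\Gamma=\{p\}$, every choice $x_t\in Z_t$ converges strongly to $p$ as $t\to0$.*

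*(b) If $\Gamma$ is totally disconnected, there are $p\in\Gamma$ and a choice $x_t\in Z_t$, $0<t\le t_0$, such that $x_t\to p$ strongly as $t\to0$.*

*Proof.* (a) Suppose that $p,p'\in\Gamma$ are distinct. Then $\langle Fp,J(p'-p)\rangle\ge0$ and $\langle Fp',J(p'-p)\rangle\le0$, contrary to strict pseudo-accretivity. The rest follows from Proposition 3.1.

(b) It suffices to find $p\in\Gamma$ with $\operatorname{dist}(p,Z_t)\to0$. Suppose there is none. Then each point of $\Gamma$ lies in an open ball that misses $Z_t$ for some arbitrarily small values of $t$.

Being compact and totally disconnected, $\Gamma$ splits into finitely many disjoint compact sets, each contained in one of these balls. For small $\varepsilon>0$, their closed $\varepsilon$-neighbourhoods $V_1,\dots,V_m$ are disjoint and lie in the same balls. By Proposition 3.1(b), there is $t_*\le t_0$ such that $Z_t\subset\bigcup_jV_j$ for all $t\le t_*$.

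Choose $t_j\in(0,t_*]$ with $Z_{t_j}\cap V_j=\emptyset$ for $j=1,\dots,m$. By Tietze's theorem there is a continuous $\tau:E\to[\min_jt_j,t_*]$ equal to $t_j$ on $V_j$. Lemmas 2.3(b) and 2.4 give a point $x$ with
$$Gx+(\tau(x)^{-1}-\lambda)(x-Tx)=0 .$$
Thus $x\in Z_{\tau(x)}$, so $x\in V_j$ for some $j$. But then $\tau(x)=t_j$ and $x\in Z_{t_j}\cap V_j$, a contradiction. ∎

For $v\in E$, the operator $F-v$ also satisfies the standing assumptions. Let $\Gamma_v$ be its solution set. The hypothesis of Theorem 3.2(b) holds for almost every $v$ under the following condition.

**(L)** Each point of $Fix(T)$ has a neighbourhood $U$ in $Fix(T)$ on which $F=F_0+H$, where $F_0$ is strongly accretive on $U$, and $H$ is Lipschitz on $U$ with values in a finite-dimensional subspace $Y$.

There is no restriction on the Lipschitz constant of $H$.

**Theorem 3.3.** *Let $E$ be separable and assume (L). Then $\Gamma_v$ is countable for all $v$ outside a Haar null set. For each such $v$, there are solutions of $x_t=Tx_t-t(Fx_t-v)$, $0<t\le t_0$, that converge strongly as $t\to0$ to a point of $\Gamma_v$.*

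*Proof.* Countably many closed sets $U$ as in (L) cover $Fix(T)$. Fix one of them. We may assume $Y\ne\{0\}$, and we write $c$ for the constant of $F_0$. It suffices to prove that
$$N=\{v:\Gamma_v\cap U\text{ is uncountable}\}$$
is Haar null. The set $\{(v,x):x\in\Gamma_v\cap U\}$ is closed in $E\times E$. By the Mazurkiewicz–Sierpiński theorem [11, Section 29], the parameters at which it has an uncountable section form an analytic set. So $N$ is universally measurable.

Fix $v_0\in E$. To each pair $(y,x)$ with $y\in Y$ and $x\in\Gamma_{v_0+y}\cap U$, assign $\zeta=y-Hx\in Y$. Adding the variational inequalities of two such pairs gives
$$\langle F_0x-F_0x'-(\zeta-\zeta'),J(x-x')\rangle\le0,$$
whence $c\|x-x'\|\le\|\zeta-\zeta'\|$. Thus $x$ and $y=\zeta+Hx$ are Lipschitz functions of $\zeta$. Extend $\zeta\mapsto y$ to a Lipschitz mapping $\Phi:Y\to Y$. Then $\Gamma_{v_0+y}\cap U$ injects into $\Phi^{-1}(y)$.

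By the area formula [7, Section 3.3],
$$\int_Y\#(\Phi^{-1}(y)\cap W)\,dy=\int_W|\det\Phi'(\zeta)|\,d\zeta<\infty$$
for every ball $W\subset Y$. Hence $\Phi^{-1}(y)$ is countable for almost every $y$, and $(N-v_0)\cap Y$ is Lebesgue null in $Y$. As $v_0$ was arbitrary, a nondegenerate Gaussian measure on $Y$ vanishes on all translates of $N$.

Countable metric spaces are totally disconnected, so the last assertion follows from Theorem 3.2(b). ∎

The next result shows that no hypothesis on the restriction of $F$ to $Fix(T)$ can take the place of condition (S).

**Theorem 3.4.** *Let $E$ be a Hilbert space, and let $F:E\to E$ be Lipschitz on bounded sets. The following are equivalent.*

*(i) $F$ is of type (S).*

*(ii) For every $v\in E$ and every nonexpansive $T:E\to E$ with exactly one fixed point $p$, each bounded sequence satisfying $x_n=Tx_n-t_n(Fx_n-v)$ with $0<t_n\to0$ converges strongly to $p$.*

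*Proof.* Assume (i). A sequence as in (ii) satisfies $x_n-Tx_n\to0$ and $\langle Fx_n-v,x_n-p\rangle\le0$. By Lemma 2.2 it tends to $p$ along every free ultrafilter, so $x_n\to p$.

Now suppose that (i) fails. Then there are $y_n\rightharpoonup p$ with $\inf\|y_n-p\|>0$ and $\limsup\langle Fy_n,y_n-p\rangle\le0$. Put $R=\sup\|y_n-p\|$. Let $L$ and $M$ be a Lipschitz constant and a bound for $F$ on the closed ball of radius $R+1$ about $p$. Fix a unit vector $e$, and set
$$v=-(LR+M+1)e,\qquad \tilde F=F-v .$$
After discarding finitely many terms, choose $\varepsilon_n\in(0,1]$ with $\varepsilon_n\to0$ and $\langle\tilde Fy_n,y_n-p\rangle<\varepsilon_n$. For $x_n=y_n-\varepsilon_ne$ we get
$$\langle\tilde Fx_n,x_n-p\rangle<\varepsilon_n+LR\varepsilon_n-(LR+1)\varepsilon_n=0 .$$
The sequence $\{x_n\}$ converges weakly, but not strongly, to $x_\infty:=p$. Passing to a subsequence, we obtain $\delta_n>0$ with
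$$\langle\tilde Fx_n,x_m-x_n\rangle\ge\delta_n,\qquad n<m\le\infty .$$

Let $P_k$ be the metric projection onto $D_k=\overline{\operatorname{conv}}\{x_n:n\ge k\}$. Weak convergence gives $\bigcap_kD_k=\{p\}$. Let $C$ bound $\operatorname{diam}D_1$ and all $\|\tilde Fx_n\|$. Choose positive $t_n$ with
$$t_1\le\tfrac12,\qquad t_{n+1}\le t_n^2,\qquad 13C^2t_n\le\delta_n .$$
Define
$$B=\sum_kt_k(I-P_k),\qquad b_n=-t_n\tilde Fx_n-Bx_n,\qquad b_\infty=0 .$$
Since $x_n\in D_k$ for $k\le n$, we have $\|Bx_n\|\le2Ct_{n+1}$ and $\|b_n\|\le2Ct_n$. So for $n<m\le\infty$, the vector $b_n-b_m$ is within $4Ct_n^2$ of $-t_n\tilde Fx_n$. Consequently
$$\langle b_n-b_m,x_n-x_m\rangle\ge t_n\delta_n-4C^2t_n^2\ge9C^2t_n^2\ge\|b_n-b_m\|^2 .$$

Thus $x_n\mapsto x_n-2b_n$, $n\le\infty$, is nonexpansive. By Kirszbraun's theorem it extends to a nonexpansive $T_0:E\to E$, and $T_0p=p$. The mapping $T_1=I-2B$ is a convex combination of $I$ and the reflections $2P_k-I$, so it is nonexpansive and fixes $p$. Put $T=(T_0+T_1)/2$. Then
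$$\langle x-Tx,x-p\rangle\ge\langle Bx,x-p\rangle\ge\sum_kt_k\operatorname{dist}(x,D_k)^2,$$
so $Fix(T)=\{p\}$. Finally, $x_n-Tx_n=b_n+Bx_n=-t_n(Fx_n-v)$. Hence (ii) fails. ∎

We return to the standing assumptions and consider the explicit algorithm
$$x_1\in E,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n-\alpha_nFx_n,\tag{3.4}$$
where $\alpha_n\in(0,1)$ and $\beta_n\in[0,1)$. For $F=AT-\gamma h$ this is (1.2). The control conditions are:

- **(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $0<\liminf\beta_n\le\limsup\beta_n<1$.

**Theorem 3.5.** *Let $\{x_n\}$ be a bounded sequence generated by (3.4) under (C1) and (C2). Then $\{x_n\}$ is relatively compact, and its set $\Omega$ of cluster points is a connected subset of $Fix(T)$. Moreover, $\{x_n\}$ converges strongly to a point of $\Gamma$ in each of the following cases:*

*(i) $F$ is strictly pseudo-accretive on $Fix(T)$;*

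*(ii) $E$ is a Hilbert space, $F=\nabla f$ on $Fix(T)$ for some $f\in C^1(E)$, and $\Gamma$ is countable.*

*The same holds if (C2) is replaced by the assumptions $\beta_n\equiv0$ and $x_n-Tx_n\to0$.*

*Proof.* Choose $M>0$ with $\|Gx_n\|\le M$ for all $n$. The argument has five steps.

**Step 1.** *Basic estimates.* Under (C2), Lemma 2.1 applies with $w_n=Tx_n-\alpha_nFx_n/(1-\beta_n)$ and gives $x_n-Tx_n\to0$. So in either case
$$x_n-Tx_n\to0,\qquad x_{n+1}-x_n\to0 .$$
With $\beta_n'=\beta_n+\lambda\alpha_n$, (3.4) becomes
$$x_{n+1}=\beta'_nx_n+(1-\beta'_n)Tx_n-\alpha_nGx_n.$$
Discarding finitely many terms, we may assume $\beta_n'\in[0,1]$. For $z\in Fix(T)$, the triangle inequality and (2.1) give
$$\|x_{n+1}-z\|\le\|x_n-z\|+M\alpha_n,\tag{3.5}$$
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_n\langle Gx_n,J(x_{n+1}-z)\rangle.\tag{3.6}$$

Put $s_n=\sum_{l<n}\alpha_l$, and let $m(s)=\min\{n\ge1:s_n\ge s\}$ for $s\in\mathbb R$. Then $m(s_n)=n$. As $s\to\infty$, we have $m(s)\to\infty$ and $s_{m(s)}-s\to0$.

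**Step 2.** *Relative compactness.* The radius of $\{x_n\}$ along a free ultrafilter $\mathcal V$ is $\inf_z\lim_{\mathcal V}\|x_n-z\|$. This is an upper semicontinuous function of $\mathcal V$ on the compact space of free ultrafilters on $\mathbb N$. It therefore attains a maximum $\rho$ at some $\mathcal U$. We claim that $\rho=0$.

For a sequence of indices $l_n\to\infty$, let $R(l_n)$ denote the radius of $\{x_{l_n}\}_n$ along $\mathcal U$. The image of $\mathcal U$ under $n\mapsto l_n$ is free, so $R(l_n)\le\rho$. By Lemma 2.2(a), this family has a centre in $Fix(T)$. Applying (3.5) to that centre, we obtain
$$R(l'_n)\le R(l_n)+Md\quad\text{if } l_n\le l'_n\text{ and }\limsup_n(s_{l'_n}-s_{l_n})\le d.\tag{3.7}$$
Define $g(\sigma)=R(m(s_n+\sigma))$ for $\sigma\in\mathbb R$. Then $g\le\rho=g(0)$, and $g(\sigma)-M\sigma$ is nonincreasing.

Suppose $\rho>0$, and take $a>0$ with $Ma<\rho$. Then $g>0$ on $[-a,0]$. By Lebesgue's theorem on monotone functions, $g$ is differentiable almost everywhere and
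$$0\le g(0)-g(-a)\le\int_{-a}^0g'(\sigma)\,d\sigma .$$
Hence there is $\sigma\in(-a,0)$ with $g'(\sigma)\ge0$. Put $r=g(\sigma)>0$ and $k_n=m(s_n+\sigma)$. Let $p\in Fix(T)$ be a centre of $\{x_{k_n}\}$ along $\mathcal U$.

Fix $d>0$ and put $k'_n=m(s_n+\sigma+d)$, so that $s_{k_n'}-s_{k_n}\to d$. For large $n$, choose $l_n=l_n(d)$ in $[k_n,k_n')$ minimizing $\langle Gx_l,J(x_{l+1}-p)\rangle$. For the remaining $n$, put $l_n=k_n$. We sum (3.6) over $[k_n,k'_n)$ and use $\lim_{\mathcal U}\|x_{k_n'}-p\|\ge g(\sigma+d)$. This gives
$$\lim_{\mathcal U}\langle Gx_{l_n},J(x_{l_n+1}-p)\rangle\le\frac{g(\sigma)^2-g(\sigma+d)^2}{2d}.\tag{3.8}$$
By (3.5) and (3.7), we also have, for every $z\in E$,
$$\lim_{\mathcal U}\|x_{l_n+1}-p\|\le r+Md,\qquad\lim_{\mathcal U}\|x_{l_n+1}-z\|\ge g(\sigma+d)-Md.\tag{3.9}$$

Now set $d=1/j$, and take a second limit along $\mathcal U$, in $j$. The iterated limit is the limit along an ultrafilter on $\mathbb N\times\mathbb N$. By (3.9) and the continuity of $g$ at $\sigma$, the family $\{x_{l_n(1/j)+1}\}_{j,n}$ has centre $p$ and radius $r$ along this ultrafilter. The right side of (3.8) tends to $-rg'(\sigma)\le0$. Since $x_{n+1}-x_n\to0$, Lemma 2.2(b) gives $r=0$, a contradiction.

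Thus $\rho=0$, and $\{x_n\}$ converges to a fixed point along every free ultrafilter. So it is relatively compact and $\Omega\subset Fix(T)$. Together with $x_{n+1}-x_n\to0$, relative compactness implies that $\Omega$ is connected.

**Step 3.** *Convergence in case (i).* By Theorem 3.2, $\Gamma=\{p\}$. By (3.1) and strict pseudo-accretivity, $\langle Fz,J(z-p)\rangle>0$ for all $z\in Fix(T)\setminus\{p\}$.

Let $\varepsilon>0$. There is $\delta>0$ such that, for all large $n$,
$$\|x_{n+1}-p\|\ge\varepsilon\quad\Longrightarrow\quad\langle Gx_n,J(x_{n+1}-p)\rangle\ge\delta .$$
Otherwise Step 2 would give $z\in\Omega\setminus\{p\}$ with $\langle Fz,J(z-p)\rangle\le0$. By (3.6), for each large $n$,
$$\text{either}\quad\|x_{n+1}-p\|<\varepsilon\quad\text{or}\quad\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\delta\alpha_n .$$
As $\sum\alpha_n=\infty$, the first alternative occurs for some such $n$. From then on the sequence stays within $\varepsilon$ of $p$. Hence $x_n\to p$.

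**Step 4.** *Limit curves.* By (3.5),
$$\|x_l-x_n\|\le2\operatorname{dist}(x_n,Fix(T))+M(s_l-s_n),\qquad l\ge n,\tag{3.10}$$
and the distance on the right tends to $0$ by Step 2.

Given $n_j\to\infty$, put $\xi_j(\sigma)=x_{m(s_{n_j}+\sigma)}$ for $\sigma\ge0$. These functions take values in a compact set, and
$$\|\xi_j(\sigma)-\xi_j(\sigma')\|\le M|\sigma-\sigma'|+o(1)$$
uniformly in $\sigma,\sigma'$. By the Arzelà–Ascoli argument, a subsequence converges locally uniformly to an $M$-Lipschitz curve $\xi:[0,\infty)\to\Omega$.

Sum (3.6) and pass to the limit in the resulting Riemann sums. For $z\in Fix(T)$ and $\sigma<\sigma'$ we get
$$\|\xi(\sigma')-z\|^2\le\|\xi(\sigma)-z\|^2-2\int_\sigma^{\sigma'}\langle F\xi(s),J(\xi(s)-z)\rangle\,ds .$$
Since $E$ is reflexive, $\xi$ is differentiable almost everywhere. At each point of differentiability,
$$\langle\xi'(\sigma)+F\xi(\sigma),J(\xi(\sigma)-z)\rangle\le0,\qquad\forall z\in Fix(T).\tag{3.11}$$

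**Step 5.** *Convergence in case (ii).* Take $z=\xi(\sigma\pm d)$ in (3.11), divide by $d$, and let $d\downarrow0$. This gives $\langle\xi'+F\xi,\xi'\rangle=0$, so $(f\circ\xi)'=-\|\xi'\|^2$ almost everywhere. If $f(\xi(d))\ge f(\xi(0))$ for some $d>0$, then $\xi$ is constant on $[0,d]$. By (3.11), we conclude that
$$f(\xi(d))\ge f(\xi(0))\text{ for some }d>0\quad\Longrightarrow\quad\xi(0)\in\Gamma.\tag{3.12}$$

Suppose that $f(x_n)$ does not converge. As $\Gamma$ is countable, we can choose
$$\liminf f(x_n)<a<b<\limsup f(x_n),\qquad a\notin f(\Gamma).$$
There are indices $n_j<n_j'$, with $n_j\to\infty$, such that $f(x_{n_j})\le a$, $f(x_{n_j'})\ge b$, and $f(x_l)>a$ for $n_j<l\le n_j'$. The function $f$ is uniformly continuous on the compact closure of $\{x_n\}$. Hence $f(x_{n_j})\to a$, and by (3.10) there is $d>0$ with $s_{n'_j}-s_{n_j}>d$ for large $j$. A limit curve associated with $\{n_j\}$ then satisfies $f(\xi(d))\ge a=f(\xi(0))$. By (3.12), $a\in f(\Gamma)$, a contradiction.

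So $f(x_n)$ converges, and $f$ is constant on $\Omega$. Each point of $\Omega$ is the initial point of a limit curve, so (3.12) gives $\Omega\subset\Gamma$. Being connected and countable, $\Omega$ is a single point. By Step 2, $\{x_n\}$ converges to it. ∎

We now specialize to (1.1) and (1.2). In the next corollary, $\gamma>0$ is arbitrary when $h_0=0$.

**Corollary 3.6.** *Let $E$ and $T$ be as above, let $A$ be strongly positive with constant $\bar\gamma$, and let $\gamma>0$. Let $h=h_0+h_1$, where*

- *$h_0$ is continuous and bounded, and $kI-h_0$ is accretive for some $k\ge0$ with $\gamma k<\bar\gamma$;*
- *$h_1$ is compact, and $\|h_1(x)\|=o(\|x\|)$ as $\|x\|\to\infty$.*

*Then $F=AT-\gamma h$ satisfies the standing assumptions, and the following hold.*

*(a) If $A-\gamma h$ is strictly pseudo-accretive on $Fix(T)$, then (1.3) has a unique solution $p$. Equation (1.1) is solvable for small $t$, and its solutions converge strongly to $p$ as $t\to0$. Every bounded sequence generated by (1.2) under (C1) and (C2) converges strongly to $p$.*

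*(b) If $\limsup_{\|x\|\to\infty}\gamma\|h(x)\|/\|x\|<\bar\gamma$, then every sequence generated by (1.2) under (C1) and (C2) is bounded.*

*(c) If $E$ is separable and has the approximation property, and $h_1$ is of class $C^1$, then (L) holds and Theorem 3.3 applies.*

*Proof.* For large $\lambda$ we have $\|\lambda I-A\|\le\lambda-\bar\gamma$. Hence
$$G_0=\lambda I-(\lambda I-A)T-\gamma h_0$$
is strongly accretive with constant $c=\bar\gamma-\gamma k$. Since $F+\lambda(I-T)=G_0-\gamma h_1$, Lemma 2.3(a) gives the standing assumptions. Part (a) now follows from Theorems 3.2 and 3.5.

For (b), fix $z\in Fix(T)$. There are $\kappa<\bar\gamma$ and $C$ with $\|\gamma h(x)-Az\|\le\kappa\|x-z\|+C$ for all $x$. For large $n$ we have $\|(1-\beta_n)I-\alpha_nA\|\le1-\beta_n-\alpha_n\bar\gamma$, and therefore
$$\|x_{n+1}-z\|\le(1-\alpha_n(\bar\gamma-\kappa))\|x_n-z\|+C\alpha_n .$$
Boundedness follows by induction.

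For (c), fix $z\in Fix(T)$. The derivative of a compact mapping is a compact operator, so there is a finite-rank operator $L$ with $\|\gamma h_1'(z)-L\|<c/4$. On a ball about $z$, the mapping $\gamma h_1-L$ is $c/2$-Lipschitz. Thus (L) holds with $F_0=A-\gamma h_0-(\gamma h_1-L)$ and $H=-L$. ∎

In Hilbert space we obtain convergence for nonconvex minimization over $Fix(T)$, including problems with indefinite $A$.

**Corollary 3.7.** *Let $E$ be a separable Hilbert space, $T$ a nonexpansive mapping with a fixed point, and $A$ a bounded self-adjoint operator. Assume that $A$ is strongly positive, or that the essential spectrum of $A$ lies in $(0,\infty)$ and $T$ has bounded range. Let $h=\nabla g$ be compact and of class $C^1$, with $\|h(x)\|=o(\|x\|)$ at infinity, and let $\gamma>0$ be arbitrary.*

*Then, for all $v$ outside a Haar null set, every sequence*
$$x_{n+1}=\alpha_n(\gamma h(x_n)+v)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)Tx_n$$
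*with (C1) and (C2) converges strongly to a point $p\in Fix(T)$ satisfying*
$$\langle Ap-\gamma h(p)-v,\,p-z\rangle\le0,\qquad\forall z\in Fix(T).$$

*Proof.* By the spectral theorem, $A=A_0+K$ with $A_0$ strongly positive and $K$ of finite rank. In the first case take $K=0$. Then
$$AT-\gamma h-v=A_0T-(\gamma h-KT+v),$$
and the mapping in parentheses is compact and of sublinear growth. By Corollary 3.6, the standing assumptions hold and the sequence is bounded.

On $Fix(T)$, the operator $AT-\gamma h$ equals $A_0-(\gamma h-K)$, so it satisfies (L) as in the proof of Corollary 3.6(c). On the same set, $AT-\gamma h-v$ agrees with the gradient of $\frac12\langle Ax,x\rangle-\gamma g(x)-\langle v,x\rangle$. Apply Theorems 3.3 and 3.5(ii). ∎

**Remark 3.8.** Three examples show why the restrictions in Theorem 3.5 are present.

(a) *Condition (C2) cannot simply be dropped.* Let $E=\mathbb R$, $T=-I$, $A=I$, $\gamma=1$, $\beta_n\equiv0$ and $h(x)=-2x/\max\{1,|x|\}$. From $x_1=2$, (1.2) gives $x_n=2(-1)^{n-1}$ for every choice of $\{\alpha_n\}$. This $h$ is continuous, has bounded range, and is strongly pseudocontractive with any constant in $(0,1)$. So [10, Theorem 3.4] does not hold as stated. Its proof uses $\|h(x)-h(y)\|\le k\|x-y\|$, and thus concerns contractions.

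(b) *Boundedness of $\{x_n\}$ is not automatic when $h$ is only bounded on bounded sets.* Let $E=\mathbb R$, $T=A=I$, $\gamma=1$, $h(x)=-x^3$, $\alpha_n=1/(n+1)$ and $x_1=3$. Induction gives $|x_n|\ge n+2$.

(c) *Uniqueness in (3.1) does not suffice for the explicit algorithm.* Let $E=\mathbb R^2=\mathbb C$, $T=A=I$, $\gamma=2$ and $h(x)=(1+i)x/\max\{1,|x|\}$. Then $\Gamma=\{0\}$, and by (C1) the only possible limit is $0$. If $x_1\ne0$, however, no iterate vanishes, and $|x_{n+1}|\ge|x_n|$ whenever $|x_n|\le1$. So $\{x_n\}$ does not converge.

**Remark 3.9.** The case $h_1=0$ of Corollary 3.6(a) gives Theorems 3.2 and 3.3 of [10]. It also gives Theorem 3.6 of [10] for bounded sequences, and hence whenever $h$ has bounded range. In that case $A-\gamma h$ is strongly accretive on all of $E$. Theorems 3.2(a) and 3.5(i) impose a monotonicity condition only on $Fix(T)$, and Theorem 3.3 and Corollary 3.7 allow it to fail there as well.
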